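\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Cov}{Cov}

\title{Can a Shift-Equivariant Attention Layer on Patches\\ Do More Than Convolution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nine attention heads on $P\times P$ image patches can express every convolution of kernel size below $2P$. We ask how many heads it takes to express \emph{any other} shift-equivariant map. We study one softmax attention layer with a linear patch embedding, without normalization or feed-forward network, under cyclic shifts of an image of at least $4\times4$ patches. With relative position biases the answer is exactly $P^2$: a shift-equivariant layer with fewer heads is a convolution. With absolute positional embeddings and $M$ tokens it is exactly $\lceil P^2/\lfloor\log_2M\rfloor\rceil$. For unmasked layers with relative biases and fewer than $P^2$ heads, every shift-invariant linear read-out depends only on the mean color of the image. We also treat uniform approximation of non-affine real-analytic filters whose window is at least $P-1$ pixels narrower than the image. Layers with relative biases still need $P^2/8$ heads. This order is optimal, and the restriction on the window cannot be dropped. All the lower bounds allow arbitrary widths and weights.
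\end{abstract}

\section{Introduction}

The Vision Transformer (ViT) cuts an image into $P\times P$ patches and treats each patch as a token \citep{dosovitskiy}. A convolution takes no notice of this grid. It is \emph{shift-equivariant}: when its input moves by one pixel, so does its output. \citet{li} proved that a multi-head self-attention (MHSA) layer on patches can nevertheless express every $K\times K$ convolution, and that nine heads suffice when $K<2P$. The earlier construction for pixel tokens takes $K^2$ heads \citep{cordonnier}, so they concluded that patches use heads more efficiently than pixels for this task.

Their construction sets the query and key matrices to zero. It therefore makes no use of the feature that distinguishes attention from convolution, namely weights that depend on the content. One would like to extend it to other shift-equivariant operations, such as dynamic convolution or local attention between pixels \citep{ramachandran}. This leads to our question:

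\begin{center}
\emph{How many heads does an MHSA layer on patches need in order to perform\\ a shift-equivariant operation that is not a convolution?}
\end{center}

With pixel tokens, one head is enough. For patches, the closest results are the structure theorem for equivariant attention of \citet{ong} and the head counts of \citet{chen}. They concern symmetries that transform each token separately. A one-pixel shift moves pixels from one token to another, so those results do not apply to it.

We answer the question exactly for a single MHSA layer, without normalization or feed-forward network, under cyclic shifts. Our contributions are as follows.

\begin{itemize}
\item For unmasked layers with relative position biases, which is the model of \citet{li}, we prove that a shift-equivariant layer with fewer than $P^2$ heads is a convolution. Moreover, whether or not the layer is equivariant, each of its shift-invariant linear read-outs sees only the mean color. Both statements fail at $P^2$ heads (Theorem~\ref{thm:relative}). For $P=16$, convolution takes 9 heads and the first other equivariant map takes 256.

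\item On images of at least $4\times4$ patches, we show that attention masks leave the threshold for equivariance at $P^2$. Absolute positional embeddings on $M$ tokens lower it to exactly $\lceil P^2/\lfloor\log_2M\rfloor\rceil$ (Theorem~\ref{thm:general}).

\item We prove lower bounds for uniform approximation of non-affine analytic filters whose window is at least $P-1$ pixels narrower than the image. If the nonlinearity reaches distance $\rho$ from the center of the window, then $\frac14P\min\{\rho,P/2\}$ heads are necessary. With relative biases alone, $P^2/8$ are necessary (Theorem~\ref{thm:approx}). Examples match these orders for $\rho\ge1$, while ten heads can approximate a nonlinear filter whose window is the whole image (Proposition~\ref{prop:examples}).
\end{itemize}

\section{Preliminaries}

This section fixes the notation for shifts and defines the layers that we study. Vectors are rows.

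\subsection{Shifts and convolutions}

\paragraph{Images and patches.} The pixels form the torus $\Omega=(\Z/nP\Z)^2$, where $n\ge2$, and an image is an array $X\in\R^{\Omega\times C}$. We write $X_u\in\R^C$ for pixel $u$ and $x_u$ for its first channel. Let $Q=\{0,\dots,P-1\}^2$. The $N=n^2$ patches are $Q_i=Pi+Q$ for $i\in(\Z/n\Z)^2$. The flattened content of $Q_i$ is $\tilde X_i\in\R^d$, where $d=P^2C$. The \emph{phase} of a pixel is its residue modulo $P$, which we identify with an element of $Q$.

\paragraph{Equivariance.} For $t\in\Omega$ let $(\tau_tX)_u=X_{u+t}$. For a function $f$ of the image let $\sigma_tf=f\circ\tau_t$. We call $f$ \emph{shift-invariant} if $\sigma_tf=f$ for all $t$. A map $G:\R^{\Omega\times C}\to\R^{\Omega\times D}$ is \emph{shift-equivariant} if $G_{u+t}=\sigma_tG_u$ for all $u,t$. The affine shift-equivariant maps are exactly the maps
\[
G(X)_u=b+\sum_{\delta\in\Omega}X_{u+\delta}W_\delta .
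\]
We call these \emph{convolutions}, allowing a bias and any kernel size.

\subsection{Attention layers on patches}

\paragraph{General layers.} There are $M\ge N$ tokens. Patch $j$ gives the token $z_j=\tilde X_jE+\pi_j$, where $E$ is the patch embedding and $\pi_j$ is an absolute positional embedding. The other $M-N$ tokens, such as a class token, are constants $z_j=\pi_j$. A layer $G$ with $H$ heads outputs on patch $i$ the vector
\begin{equation}\label{eq:layer}
b+\sum_{h=1}^H\sum_j a^h_{ij}(X)\,z_jV_h\in\R^{P^2D},
\qquad
a^h_{ij}(X)=\softmax_j\big(z_iA_hz_j^\top+B^h_{ij}\big).
\end{equation}
As in \citet{li}, this vector is read as patch $i$ of an output image with $D$ channels. Here $A_h$ is the query--key product and $V_h$ is the value--output product. We place no bound on their ranks, on their entries, or on the token dimension. A constant token coordinate supplies query, key and value biases.

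The entries $B^h_{ij}$ lie in $\R\cup\{-\infty\}$, with a finite entry in every row. A token with $B^h_{ij}=-\infty$ is \emph{masked}. The layer is \emph{unmasked} if all entries are finite.

\paragraph{Relative layers.} A layer is \emph{relative} if $M=N$ and all $\pi_j$ are equal, so that position enters only through $B$. Our lower bounds allow any $B$. In our relative constructions, $B^h_{ij}$ depends only on $j-i$. The layers of \citet{li} are unmasked relative layers, and their construction tends to a masked one as the biases grow.

\paragraph{Read-outs.} A \emph{read-out} of $G$ is a real-valued affine function of the pair $(X,G(X))$, regarded as a function of $X$. Each output coordinate is a read-out. So is each class score obtained from a residual connection, global average pooling and a linear classifier.

\section{Expressing shift-equivariant maps with the MHSA layer}

We first find the threshold for unmasked relative layers, and then add masks and absolute positions. Layers are real-analytic, so it makes no difference whether a symmetry is required on all images or only on those with entries in $[-1,1]$.

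\subsection{A relative layer with fewer than $P^2$ heads is equivariant only if it is a convolution}

\begin{theorem}\label{thm:relative}
Let $G$ be an unmasked relative layer with $H<P^2$ heads. If a function $f$ and all its shifts $\sigma_tf$ are read-outs of $G$, then $f$ is affine. In particular:
\begin{enumerate}
\item[(a)] if $G$ is shift-equivariant, then it is a convolution;
\item[(b)] every shift-invariant read-out of $G$ is an affine function of the mean color $|\Omega|^{-1}\sum_uX_u$.
\end{enumerate}
Both (a) and (b) fail for some unmasked relative layer with $P^2$ heads.
\end{theorem}

The difficulty is that a shifted layer uses a different patch grid, so its weights cannot be compared with the original ones. We compare softmax denominators instead. A non-affine read-out retains a factor of some denominator, and that factor reveals which pixels share a patch.

\paragraph{Denominators.} Every unmasked logit is a constant plus a polynomial $\ell^h_{ij}(X)$ with zero constant term. Thus the denominator of head $h$ at query $i$ is
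\[
Z_{h,i}=\sum_{j\text{ unmasked}}c^h_{ij}\,e^{\ell^h_{ij}},\qquad c^h_{ij}>0 .
\]
Let $\Lambda$ be the additive group generated by all the $\ell^h_{ij}$ and their shifts. Let $\cR$ be the ring of finite sums $g=\sum_{\ell\in\Lambda}g_\ell(X)e^{\ell(X)}$ with real polynomial coefficients. Appendix~\ref{app:ring} checks that this representation is unique, and that $\cR$ is a unique factorization domain whose units are the terms $ce^\ell$ with $c\in\R\setminus\{0\}$. Divisibility always refers to $\cR$.

The \emph{exponents} of $g\neq0$ are the $\ell$ with $g_\ell\ne0$. Let $L(g)$ be the real span of their differences. Let $S(g)$ be the set of pixels on which some element of $L(g)$ depends. For a pixel $u$, let $L(g)^u$ be the subspace of $L(g)$ that does not depend on $X_u$. These notions commute with shifts:
\begin{equation}\label{eq:commute}
L(\sigma_tg)=\sigma_tL(g),\qquad S(\sigma_tg)=S(g)+t,\qquad L(\sigma_tg)^{u+t}=\sigma_t\big(L(g)^u\big).
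\end{equation}
Call $Z_{h,i}$ \emph{outward} if $S(Z_{h,i})\not\subseteq Q_i$. This says that the attention weights depend on a pixel outside the query patch. The following two lemmas hold for general layers and are proved in Appendices~\ref{app:pole} and~\ref{app:outward}.

\begin{lemma}\label{lem:pole}
Suppose that $f$ is not affine and that $\sigma_pf$ is a read-out for every $p\in Q$. Then there is $q\in\cR$ with $L(q)\ne0$ such that, for every $p\in Q$, the element $\sigma_pq$ divides some $Z_{h(p),i(p)}$. If these read-outs use only the output on patch $0$, one can take $i(p)=0$.
\end{lemma}

\begin{lemma}\label{lem:outward}
Let $Z=Z_{h,i}$ be outward.
\begin{enumerate}
\item[(a)] Every non-unit divisor $q$ of $Z$ satisfies $L(q)=L(Z)$.
\item[(b)] If $\dim L(Z)\ge2$, then two pixels $u,u'\in S(Z)\setminus Q_i$ lie in the same patch if and only if $L(Z)^u=L(Z)^{u'}$.
\end{enumerate}
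\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
Suppose that $f$ is not affine. Take $q$, $h(p)$ and $i(p)$ from Lemma~\ref{lem:pole}. We show that the $P^2$ heads $h(p)$ are distinct.

In a relative layer, $\ell^h_{ij}=\kappa_h(\tilde X_i,\tilde X_j)$ for a single bi-affine function $\kappa_h$. Let $\Phi_h$ be the set of phases on which $\kappa_h$ depends through its second argument. If $\Phi_h$ is empty, then every $Z_{h,i}$ is a unit, so $h$ is not among the $h(p)$. Otherwise, since nothing is masked, $S(Z_{h,i})\setminus Q_i$ consists of all pixels outside $Q_i$ whose phase is in $\Phi_h$. In this case $Z_{h,i}$ is outward and $\dim L(Z_{h,i})=N-1\ge3$. Lemma~\ref{lem:outward}(a) gives
\[
L(\sigma_pq)=L(Z_{h(p),i(p)})\qquad(p\in Q).
\]
Each phase occurs once in each patch. Hence $\Phi_{h(p)}$ is the set of phases that occur at least twice in $S(q)+p$, and so
\begin{equation}\label{eq:phases}
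\Phi_{h(p)}=\Phi_{h(0)}+p\pmod P .
\end{equation}

Suppose that $\Phi_{h(0)}$ contains two phases $\phi\neq\phi'$, say with $\phi_1<\phi'_1$. Put $p=(P-\phi_1',0)$, $u=Pj+\phi$ and $u'=Pj+\phi'$. Then $u,u'$ share a patch, while $u+p,u'+p$ do not. Choose $j\ne i(0)$ so that neither $u+p$ nor $u'+p$ lies in $Q_{i(p)}$. This excludes at most three of the $N\ge4$ values of $j$. By Lemma~\ref{lem:outward}(b) for $Z_{h(0),i(0)}$, we have $L(q)^u=L(q)^{u'}$. By the same lemma for $Z_{h(p),i(p)}$ and \eqref{eq:commute}, we have $L(q)^u\ne L(q)^{u'}$. This contradiction shows that $\Phi_{h(0)}$ is a single phase. The sets in \eqref{eq:phases} are therefore distinct, and $H\ge P^2$.

Statement (a) follows by taking $f$ to be an output coordinate. For (b), note that a shift-invariant affine function has the same coefficients at every pixel.

For sharpness, use one head for each phase $\phi$. Give it the logit $x_{Pi+\phi}\,x_{Pj+\phi}$ and the value $x_{Pj+\phi}$, written to output phase $\phi$. The resulting layer is
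\begin{equation}\label{eq:example}
G(X)_u=\sum_{k\in(\Z/n\Z)^2}\softmax_k\big(x_ux_{u+Pk}\big)\,x_{u+Pk}.
\end{equation}
It is shift-equivariant, so $\sum_uG_u$ is a shift-invariant read-out. On an image whose only nonzero entry is $x_0=s$, this read-out equals $se^{s^2}/(e^{s^2}+N-1)+(N-1)s/N$, which is not affine in $s$.
\end{proof}

\paragraph{Practical implications of Theorem~\ref{thm:relative}.} \citet{li} initialize nine-head layers with $P=16$ from trained convolutions and then continue training. Regard one such layer as a map from its own input image to its output image. By Theorem~\ref{thm:relative}, no setting of its weights makes it both nonlinear and shift-equivariant. The same would be true with 255 heads of any size.

\subsection{Absolute positions save exactly a logarithmic factor}

With absolute positions, a denominator can depend on the query patch alone. Such a denominator can split into many factors, which allows one head to serve several phases.

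\begin{theorem}\label{thm:general}
Let $n\ge4$ and allow masks. The least number of heads in a shift-equivariant layer that is not a convolution is
\begin{enumerate}
\item[(a)] $P^2$ among relative layers;
\item[(b)] $\big\lceil P^2/\lfloor\log_2M\rfloor\big\rceil$ among general layers with $M$ tokens.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:general}.} Each of the $P^2$ shifts of the factor $q$ from Lemma~\ref{lem:pole} divides a denominator at query $0$. Lemma~\ref{lem:outward} implies that an outward denominator accounts for at most one shift. In any other denominator, each additional shift doubles the number of terms required, and only $M$ terms are available. Conversely, $\prod_{k=1}^s(1+e^{y_k})$ is a softmax denominator on $2^s$ tokens, so one head can apply the logistic function to $s$ pixels. The full proof is in Appendix~\ref{app:general}.

\paragraph{Remark on other positional encodings.} The lower bound in (b) uses only two properties of the layer: each logit is a polynomial in the query patch and the key patch, and each value is affine in the image. The coefficients may depend arbitrarily on $(h,i,j)$. The bound therefore also covers rotary encodings and relative embeddings added to keys or values. For $P=16$ and $M=197$, as in ViT-B/16, it equals 37.

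\section{Approximating nonlinear filters with the MHSA layer}

Exact identities can fail to describe limits of layers with growing weights. This section gives lower bounds that apply to such limits. We say that $H$ heads \emph{approximate} a map $F$ if some sequence of $H$-head layers converges to $F$ uniformly on $[-1,1]^{\Omega\times C}$. The widths, the weights and the number of constant tokens may all grow along the sequence.

\subsection{The number of heads must grow with the patch size}

An \emph{analytic filter of radius $r$} is a map
\[
F(X)_u=f\big((X_{u+\delta})_{\delta\in\Delta}\big),\qquad \Delta=\{-r,\dots,r\}^2,
\]
where $f$ is real-analytic on a connected neighborhood of $[-1,1]^{\Delta\times C}$. If $f$ is not affine, its \emph{nonlinear radius} $\rho$ is the largest $\|\beta\|_\infty$ for which some derivative $\partial f/\partial X_{\beta,c}$ is not constant. For example, local attention between pixels, $f=\sum_\delta\softmax_\delta(x_0x_\delta)x_\delta$ with $r\geq1$, has $\rho=r$.

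\begin{theorem}\label{thm:approx}
Let $F$ be a non-affine analytic filter of radius $r$ and nonlinear radius $\rho$, where $2r\le(n-1)P$. Suppose that $H$ heads approximate $F$.
\begin{enumerate}
\item[(a)] For general layers, $H\ge\frac14P\min\{\rho,P/2\}$.
\item[(b)] If the layers are relative, then $\rho\ge P/2$ and $H\ge P^2/8$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:approx}.} Consider the Jacobian of one output patch with respect to two other input patches. Up to a term of rank $H$, it is determined by $2H$ attention weights. By the Borsuk--Ulam theorem, every $(2H+1)$-dimensional space of perturbations contains a direction in which this Jacobian changes with rank at most $2H$. A finite-difference argument passes this property to uniform limits. On the other hand, after rescaling, the second derivatives of $F$ contain a diagonal tensor of size at least $P\min\{\rho,P/2\}$. A diagonal tensor has the property only if its size is at most $4H$. The full proof is in Appendix~\ref{app:approx}.

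\subsection{The orders are optimal, and a condition on the window is needed}

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(a)] Let $0\le2\rho\le(n-1)P$. General layers with $P\min\{\rho,P\}+1$ heads and $P^2+1$ constant tokens approximate the filter $F(X)_u=\exp(x_{u+(\rho,0)})$, whose nonlinear radius is $\rho$.
\item[(b)] For $n\ge3$, a masked relative layer with $P^2$ heads computes a non-affine analytic filter of radius $P$.
\item[(c)] Let $\omega=e^{2\pi\ii/(nP)}$. For every $P$, unmasked relative layers with ten heads approximate the non-affine shift-equivariant map
\[
F(X)_u=\operatorname{Re}\Big[\Big(\sum_{v\in\Omega}\omega^{v_1-u_1}x_v\Big)^2\Big].
\]
\end{enumerate}
\end{proposition}

The constructions are in Appendix~\ref{app:examples}.

\paragraph{Discussion of the findings.} The advantage of patches over pixels found by \citet{li} does not carry over to nonlinear filters. Local attention of radius $r$ takes one masked head on pixel tokens. On patches, under the window condition of Theorem~\ref{thm:approx}, approximating it takes at least $\frac14P\min\{r,P/2\}$ heads even with absolute positions. With relative biases alone and $r<P/2$, no number of heads suffices.

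\paragraph{Limitations.} Like the theorems of \citet{li}, ours concern one MHSA layer without normalization. A wide feed-forward network placed after nine heads that gather the neighboring patches can approximate any continuous filter of radius at most $P$. Two attention layers also avoid the threshold, using four heads in total (Appendix~\ref{app:examples}). Theorem~\ref{thm:approx} shows that the best error is positive, but does not estimate it. We have not determined the optimal constant in Theorem~\ref{thm:approx}(b), which lies between $1/8$ and $1$.

\section{Related Work and Discussions}

\subsection{Expressive power and the number of heads}

Lower bounds on the number of heads have been studied in approximation theory \citep{yu} and for Boolean functions \citep{hsu,rajaraman}. For images, \citet{cordonnier} and \citet{li} count the heads used to express convolution. Theorems~\ref{thm:relative} and~\ref{thm:general} give a converse to the patch construction, and apply to all non-affine shift-equivariant targets at once.

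The work closest to ours is \citet{ong}. They prove that a bias-free MHSA layer on at least three tokens determines its active score matrices, and deduce that a symmetry acting on the token channels must permute them. \citet{chen} extend this to looped layers and derive minimum head counts. \citet{shahverdi} develop the general link between identifiability and equivariance. The principle that a symmetry permutes identifiable parts of the layer comes from this line of work. Our setting differs in two ways. First, the symmetry changes the tokens themselves, so we need an object that can be compared across patch grids. Second, an orthogonal action on channels always admits a nonlinear equivariant layer with one head, obtained by taking $A=V=I$. We show that pixel shifts admit no such shortcut.

Our tools are classical. Factorization of exponential sums goes back to \citet{ritt}. Lemma~\ref{lem:outward}(a) is a form of the indecomposability of pyramidal Newton polytopes \citep{gao}. The Borsuk--Ulam theorem is used as in the theory of nonlinear widths \citep{devore}, and the rescaling is a monomial degeneration of tensors \citep{strassen}. The fact that attention is affine on constant sequences, which we use for Theorem~\ref{thm:approx}(b), is also central in \citet{chen}.

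\subsection{Shift equivariance in Vision Transformers}

It is well known that the patch embedding is not shift-equivariant. \citet{ding} and \citet{rojas} repair this by selecting the patch grid from the input, and \citet{michaeli} use alias-free components with linear attention. These works modify the architecture so that symmetry holds for all weights. We determine when the unmodified attention layer has \emph{some} weights that make it equivariant and nonlinear. The extremal layer \eqref{eq:example} attends among pixels of equal phase, a pattern used in MobileViT \citep{mehta}.

\section{Conclusion}

We determined how far the nine-head construction for convolution extends within one MHSA layer on patches. Under cyclic shifts of at least $4\times4$ patches, the first other equivariant map appears at exactly $P^2$ heads with relative biases, and at exactly $\lceil P^2/\lfloor\log_2M\rfloor\rceil$ heads with absolute positions. For relative layers, order $P^2$ remains necessary for approximating any non-affine analytic filter that satisfies the window condition.

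\appendix
\section{Deferred proofs}

\subsection{The ring of exponential sums}\label{app:ring}

The functions $e^\ell$, $\ell\in\Lambda$, are linearly independent over the polynomials. To see this, restrict a nontrivial sum $\sum g_\ell e^\ell$ to a generic line through the origin. The nonzero coefficients stay nonzero and the exponents stay distinct. The exponents vanish at the origin, so their differences are nonconstant polynomials. One term therefore dominates all the others at infinity, and the sum is not identically zero.

The group $\Lambda$ is finitely generated and torsion-free, so it is free abelian. Hence $\cR$ is a Laurent polynomial ring in finitely many variables over $\R[X]$. It is a unique factorization domain with the stated units, and each $\sigma_t$ is an automorphism of it.

Let $\mu$ be a linear functional on the space of polynomials. Grouping the terms of $g\in\cR$ by the value of $\mu(\ell)$ splits $g$ into its nonzero \emph{$\mu$-components}. There is just one component exactly when $\mu$ vanishes on $L(g)$. If $q$ divides $g\ne0$, then:
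\begin{enumerate}
\item[(D1)] If $\mu$ vanishes on $L(q)$, then $q$ divides every $\mu$-component of $g$. Indeed, the components of $qq'$ are $q$ times the components of $q'$.
\item[(D2)] $L(q)\subseteq L(g)$. Indeed, $\cR$ is a domain, so the quantity $\max\mu-\min\mu$, taken over the exponents, is additive under products. Thus every $\mu$ that vanishes on $L(g)$ vanishes on $L(q)$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:pole}}\label{app:pole}

\begin{proof}
By \eqref{eq:layer}, every read-out is an element of the fraction field of $\cR$ of the form
\begin{equation}\label{eq:fraction}
g_0+\sum_{h,i}\frac{Y_{h,i}}{Z_{h,i}} .
\end{equation}
Here $g_0$ and the coefficients of $Y_{h,i}$ are affine in $X$. Every exponent of $Y_{h,i}$ is an exponent of $Z_{h,i}$, because the positive terms of $Z_{h,i}$ cannot cancel.

We first show that $f\notin\cR$. Suppose otherwise. For a linear functional $\mu$, let $\deg_\mu g$ be the maximum of $\mu$ on the exponents of $g$. This extends to fractions by subtraction, and the degree of a sum is at most the largest degree of a summand. By \eqref{eq:fraction}, $\deg_\mu f\le0$ for every $\mu$. So $0$ is the only exponent of $f$, and $f$ is a polynomial. Now apply the same reasoning to the total degree in $X$ of the coefficients. Each $Z_{h,i}$ has degree $0$ and each $Y_{h,i}$ has degree at most $1$. Thus $f$ is affine, a contradiction.

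Consequently the denominator of $f$ in lowest terms has a prime factor $q$. Then $\sigma_pq$ is a prime factor of the reduced denominator of $\sigma_pf$. Since $\sigma_pf$ also has the form \eqref{eq:fraction}, $\sigma_pq$ divides one of the $Z_{h,i}$ that occur in that expression. If only output patch $0$ is used, these all have $i=0$.

Finally, $q$ divides an element with constant coefficients, so its own coefficients are constant. As it is not a unit, it has at least two exponents. Hence $L(q)\neq0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:outward}}\label{app:outward}

\begin{proof}
Write $Z=\sum_kc_ke^{\ell_k}$, summed over the unmasked tokens. Let $u\in S(Z)\cap Q_j$ with $j\ne i$. Each logit involves only the query patch and its own key. Therefore $j$ is unmasked, $\ell_j$ depends on $X_u$, and no other $\ell_k$ does.

(a) Choose a linear functional $\lambda$ that vanishes on all polynomials independent of $X_u$ and has $\lambda(\ell_j)=1$. By (D2), $L(q)\subseteq L(Z)$. If the inclusion is strict, choose $\mu$ vanishing on $L(q)$ but not on $L(Z)$. Then $Z$ has at least two $\mu$-components, and one of them, $Z'$, does not contain the exponent $\ell_j$. By (D1), $q$ divides $Z'$. By (D2), $L(q)\subseteq L(Z')\subseteq\ker\lambda$. By (D1) again, $q$ divides the $\lambda$-component $c_je^{\ell_j}$ of $Z$. This is a unit, a contradiction.

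(b) Let $u'\in Q_{j'}$. The elements of $L(Z)$ are the sums $\sum_k\gamma_k\ell_k$ with $\sum_k\gamma_k=0$. Such a sum is independent of $X_u$ exactly when $\gamma_j=0$, and independent of $X_{u'}$ exactly when $\gamma_{j'}=0$. If $j=j'$, the two subspaces coincide. If $j\ne j'$, then $\dim L(Z)\ge2$ provides a third unmasked token $k$. The difference $\ell_j-\ell_k$ lies in $L(Z)^{u'}$ but not in $L(Z)^u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
Let $G$ be shift-equivariant and not affine. Some channel $f$ of its output at pixel $0$ is not affine. For $p\in Q$, the function $\sigma_pf$ is the same channel at pixel $p$, which lies in patch $0$. Write $Z_h=Z_{h,0}$. Lemma~\ref{lem:pole} gives $q$ with $S:=S(q)\neq\emptyset$ such that $\sigma_pq$ divides $Z_{h(p)}$ for each $p\in Q$. Say that head $h(p)$ \emph{serves} $p$.

\medskip\noindent\textbf{Step 1: an outward denominator serves at most one phase.}
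Suppose that it serves $p'\ne p''$. By Lemma~\ref{lem:outward}(a), $S+p'=S+p''$. So $S$ is invariant under $t=p'-p''$, where $0<\|t\|_\infty<P$. By symmetry assume $t_1>0$.

Steps of size $t_1<P$ cannot skip a column of patches, so every translate of $S$ meets all $n\ge4$ columns. By (D2), every $Z_{h(p)}$ is then outward. Lemma~\ref{lem:outward}(a) gives $L(\sigma_pq)=L(Z_{h(p)})$ for all $p\in Q$. These spaces have dimension at least two, since a single difference of logits involves at most three patches.

Choose $u\in S$ with $P\le u_1\le2P-1$, and put $u'=u+t\in S$. For every $p\in Q$, the first coordinates of $u+p$ and $u'+p$ lie in $[P,4P-3]$. Hence neither pixel lies in $Q_0$. As $p$ ranges over $Q$, the pixel $u+p$ takes every phase. Since $0<\|t\|_\infty<P$, the two pixels share a patch for one $p$ and are separated for another. By Lemma~\ref{lem:outward}(b) and \eqref{eq:commute}, the spaces $L(q)^u$ and $L(q)^{u'}$ are both equal and unequal, a contradiction.

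\medskip\noindent\textbf{Step 2: relative layers.}
The denominator $Z_{h(p)}$ is not a unit, so it has two distinct exponents. In a relative layer these are $\kappa(\tilde X_0,\tilde X_j)$ and $\kappa(\tilde X_0,\tilde X_{j'})$ for one bi-affine function $\kappa$, and we may assume $j\neq0$. Then $\kappa$ depends on its second argument, and the difference of the two exponents depends on $\tilde X_j$. So every $Z_{h(p)}$ is outward, and Step~1 gives $H\ge P^2$. Together with \eqref{eq:example}, this proves (a).

\medskip\noindent\textbf{Step 3: any other denominator serves at most $\log_2M$ phases.}
Suppose that $S(Z_h)\subseteq Q_0$ and that $h$ serves $p^1,\dots,p^s$, listed in increasing lexicographic order. Put $q_k=\sigma_{p^k}q$. By (D2), each $S(q_k)$ lies in $Q_0$. Regard these sets as subsets of $Q\subset\Z^2$. The relation $S(q_k)=S(q_1)+p^k-p^1$ holds modulo $nP$. It also holds in $\Z^2$, because corresponding coordinates differ by less than $2P$. Hence the lexicographically largest pixel of $S(q_k)$ lies in no earlier $S(q_l)$, and
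\[
L(q_k)\not\subseteq L(q_1)+\dots+L(q_{k-1}).
\]

We claim that a nonzero $g\in\cR$ divisible by each of $q_1,\dots,q_k$ has at least $2^k$ exponents. This is clear for $k=0$. For $k\geq1$, choose $\mu$ vanishing on $L(q_1),\dots,L(q_{k-1})$ but not on $L(q_k)$. By (D2), $g$ has at least two $\mu$-components. By (D1), each is divisible by each of $q_1,\dots,q_{k-1}$. By induction each has at least $2^{k-1}$ exponents, which proves the claim.

Since $Z_h$ has at most $M$ exponents, $s\le\lfloor\log_2M\rfloor$. With Step~1 this gives $P^2\le H\lfloor\log_2M\rfloor$, the lower bound in (b).

\medskip\noindent\textbf{Step 4: the matching construction.}
Let $s=\lfloor\log_2M\rfloor$. Label each token $j$ by a string $\xi_j\in\{0,1\}^s$, using every string at least once, and store $\xi_j$ in separate coordinates of $\pi_j$. Let $m_j$ be the number of tokens with the label $\xi_j$. Divide $Q$ into $\lceil P^2/s\rceil$ groups of at most $s$ phases. For a group $\phi^1,\dots,\phi^l$, use one head with logits
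\[
\sum_{k=1}^l\xi_{j,k}\,x_{Pi+\phi^k}-\log m_j ,
\]
whose value writes $\xi_{j,k}$ to output phase $\phi^k$. The total attention on a label $\xi$ is proportional to $\prod_{k\le l}\exp(\xi_kx_{Pi+\phi^k})$. This is a product distribution, so the layer computes $G(X)_u=e^{x_u}/(1+e^{x_u})$ at every pixel. This map is shift-equivariant and not affine.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Let $\cJ$ be a set of at most two patch indices with $0\notin\cJ$. Let $J(X)$ be the matrix with $d$ rows obtained by placing side by side the Jacobians of $(F_p)_{p\in Q}$ with respect to $\tilde X_j$, for $j\in\cJ$. Fix $X^*$ in the open cube, and let $T(w)$ be the derivative of $J$ at $X^*$ in the direction $w\in\R^{\Omega\times C}$.

\begin{lemma}\label{lem:rank}
If $H$ heads approximate $F$, then every subspace $W\subseteq\R^{\Omega\times C}$ of dimension $2H+1$ contains a vector $w\ne0$ with $\rank T(w)\le2H$.
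\end{lemma}

\begin{proof}
We may assume $d>2H$. Let $G_m\to F$ be the approximating layers, and fix a small $\eta>0$. The Borsuk--Ulam theorem states that a continuous map from the sphere $S^{2H}$ to $\R^{2H}$ agrees at some pair of antipodal points. Apply it, for the layer $G_m$, to the map
\[
w\longmapsto\big(a^h_{0j}(X^*+\eta w)\big)_{h\le H,\ j\in\cJ}
\]
on the unit sphere of $W$. We obtain a unit vector $w_m$ such that these weights agree at the two images $X_m^\pm=X^*\pm\eta w_m$.

Let $z_0^\pm$ be the query tokens of these images. The $2H$ linear equations $z_0^\pm A_h(vE)^\top=0$ hold on a subspace $U_m\subseteq\R^d$ of dimension $d-2H$. Write $\iota_jv$ for the image that equals $v$ on patch $j$ and zero elsewhere. For $v\in U_m$ and $j\in\cJ$, adding $\iota_jv$ to $X_m^\pm$ changes no logit of query $0$. It therefore changes output patch $0$ by $\sum_ha^h_{0j}vEV_h$, which is the same for both signs. Thus, on patch $0$,
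\begin{equation}\label{eq:difference}
G_m(X_m^++\iota_jv)-G_m(X_m^+)=G_m(X_m^-+\iota_jv)-G_m(X_m^-).
\end{equation}

By compactness of the sphere and the Grassmannian, pass to a subsequence with $w_m\to w_\eta$ and $U_m\to U$. Every $v\in U$ is a limit of vectors $v_m\in U_m$. By uniform convergence, \eqref{eq:difference} holds for $F$ at $X^*\pm\eta w_\eta$, for all small $v\in U$ and all $j\in\cJ$. Differentiating at $v=0$ shows that $U$ lies in the left kernel of
\[
\frac{J(X^*+\eta w_\eta)-J(X^*-\eta w_\eta)}{2\eta}.
\]
So this matrix has rank at most $2H$. Let $\eta\to0$ along a sequence for which $w_\eta$ tends to a unit vector $w\in W$. The matrices tend to $T(w)$, and the rank bound passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(a)]
We may assume $\rho\ge1$. Keeping one output channel that attains $\rho$, we may also assume that $f$ is scalar.

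\medskip\noindent\textbf{Step 1: an extreme second derivative.}
Reflecting or transposing the patch grid preserves the class of layers. So we may choose channels $c,c'$ for which the set
\[
\Sigma=\Big\{(\alpha,\beta)\in\Delta\times\Delta:\ \frac{\partial^2f}{\partial X_{\alpha,c'}\,\partial X_{\beta,c}}\not\equiv0\Big\}
\]
contains a pair with $\beta_1=\rho$. From now on let $(\alpha,\beta)$ be the lexicographically largest element of $\Sigma$ in the order $(\beta_1,\beta_2,\alpha_1,\alpha_2)$. It has $\beta_1=\rho$. Since $\Sigma$ is finite, there are $\lambda',\lambda\in\R^2$ such that $(\alpha,\beta)$ is the unique maximizer of $\lambda'\cdot\alpha'+\lambda\cdot\beta'$ over $(\alpha',\beta')\in\Sigma$.

\medskip\noindent\textbf{Step 2: a set of output pixels.}
Put $k=\min\{\rho,\lceil P/2\rceil\}$. There is an interval $I\subseteq\{0,\dots,P-1\}$ of $k$ integers such that $I+\rho$ lies in a single column of patches other than column $0$. If $\rho\le P$, take the last $k$ integers. If $\rho>P$, then $\{\rho,\dots,\rho+P-1\}$ meets at most two columns, and one of them contains at least $\lceil P/2\rceil$ of its points. Neither is column $0$, because $\rho+P-1<nP$.

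Let $R=I\times\{0,\dots,P-1\}$, so that $|R|=kP$. For $p\in R$ write
\[
p+\beta=Pj(p)+\phi(p),\qquad j(p)\in\Z^2,\quad\phi(p)\in Q .
\]
The map $\phi$ is injective. The indices $j(p)$ give at most two patches, both different from patch $0$, and we take these as $\cJ$.

Choose $X^*$ in the open cube so that $\partial^2F_p/\partial X_{p+\alpha,c'}\partial X_{p+\beta,c}$ is nonzero at $X^*$ for all $p\in R$. This is possible because a finite product of nonzero analytic functions on the cube is nonzero.

\medskip\noindent\textbf{Step 3: degeneration to a diagonal tensor.}
Restrict $T$ to the directions $(a+\alpha,c')$, the rows $(\phi(b),c)$ and the columns $(j(p),p)$, where $a,b,p\in R$. The resulting tensor has entries
\[
T_{abp}=\frac{\partial^2F_p}{\partial X_{a+\alpha,c'}\,\partial X_{Pj(p)+\phi(b),c}}(X^*).
\]
By Lemma~\ref{lem:rank}, it has the following property:
\begin{itemize}
\item[($*$)] every $(2H+1)$-dimensional subspace of $\R^R$ contains $w\ne0$ for which the matrix $\big(\sum_aw_aT_{abp}\big)_{b,p}$ has rank at most $2H$.
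\end{itemize}
This property is preserved by invertible rescaling of each of the three indices. It is also preserved by limits: fix the subspace and take a convergent subsequence of unit witnesses.

The two pixels in $T_{abp}$ have offsets $\alpha+a-p$ and $\beta+\phi(b)-\phi(p)$ from $p$. Each offset has sup norm at most $r+P-1$. Since $2r+P-1<nP$, it is congruent to an element of $\Delta$ modulo $nP$ only if it equals that element. Hence $T_{abp}\ne0$ implies that this pair of offsets belongs to $\Sigma$, and so
\[
e_{abp}:=\lambda'\cdot(a-p)+\lambda\cdot\big(\phi(b)-\phi(p)\big)\le0,
\]
with equality only when $a=b=p$. The tensor $\theta^{e_{abp}}T_{abp}$ is obtained by rescaling the three indices separately. As $\theta\to\infty$, it tends to a diagonal tensor whose diagonal entries $T_{ppp}$ are all nonzero. This diagonal tensor satisfies ($*$).

\medskip\noindent\textbf{Step 4: counting.}
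For the diagonal tensor, the rank in ($*$) is the number of nonzero coordinates of $w$. Suppose that $|R|\ge4H+1$. The values of polynomials of degree at most $2H$ at $|R|$ distinct real points form a subspace of dimension $2H+1$. Each of its nonzero vectors has at least $|R|-2H\ge2H+1$ nonzero coordinates, contradicting ($*$). Therefore $4H\ge|R|\ge P\min\{\rho,P/2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
By the definition of $\rho$, the function $f$ is, on the cube, an affine function plus a function $g$ of the pixels in $\{-\rho,\dots,\rho\}^2$. Suppose that $2\rho+1\le P$. These pixels then have distinct phases. Every pattern on them extends linearly to an image whose patches are all equal, by setting the unused phases to zero.

On such images all tokens of a relative layer equal one vector $z$, and each output patch is $b+z\sum_hV_h$. This is affine in the pattern. A limit of affine functions is affine, so $g$ is affine, and hence so is $f$. This contradiction gives $2\rho\ge P$, and part (a) gives $H\ge P^2/8$.
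\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\begin{proof}
(a) Give the patch tokens a coordinate equal to one. Give each constant token its own indicator coordinate and zeros elsewhere. One constant token serves as a sink, with logit $0$ and value $0$ in every head.

There are $P\min\{\rho,P\}$ phases $\phi$ with $\phi+(\rho,0)\notin Q$. For each of them, use a head that masks everything except the sink and the patch containing $Pi+\phi+(\rho,0)$. Give that patch the logit $y_\phi+\log\varepsilon$, where $y_\phi=x_{Pi+\phi+(\rho,0)}$ is read from the key. Give it the constant value $1/\varepsilon$ at output phase $\phi$. The head outputs $e^{y_\phi}/(1+\varepsilon e^{y_\phi})$ there.

For the remaining phases, $y_\phi$ lies in the query patch. One further head attends to the sink and to one constant token for each such phase. That token has logit $y_\phi+\log\varepsilon$ and value $1/\varepsilon$ at output phase $\phi$. The output there is $e^{y_\phi}/(1+\varepsilon\sum_{\phi'}e^{y_{\phi'}})$, where the sum runs over the remaining phases. Letting $\varepsilon\to0$ gives uniform convergence in both cases.

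(b) In \eqref{eq:example}, mask all offsets except $k=(0,0)$ and $k=(1,0)$. The result is an analytic filter of radius $P$. When $x_u=s$ and $x_{u+(P,0)}=0$, its value is $se^{s^2}/(e^{s^2}+1)$, so it is not affine.

(c) Fix the query $i$, and define
\[
s_j=\sum_{\phi\in Q}\omega^{\phi_1}x_{Pj+\phi},\qquad
\psi_j=\frac{2\pi(j_1-i_1)}{n},\qquad
w_i=\sum_je^{\ii\psi_j}s_j .
\]
The target is $F_{Pi+\phi}=\operatorname{Re}(\omega^{-2\phi_1}w_i^2)$. Let $\mathbb E_\theta$ denote averaging over $j$ with the weights $(1+\frac12\cos(\psi_j-\theta))/N$. These are positive, sum to one and depend only on $j-i$, so a finite relative bias produces them.

For every sequence $(y_j)$, the average $\mathbb E_\theta y$ is a trigonometric polynomial of degree at most one in $\theta$. In $\mathbb E_\theta s$, the coefficient of $e^{-\ii\theta}$ is $w_i/(4N)$. Put $\theta_m=2\pi m/5$ and
\[
\langle g\rangle=\frac15\sum_{m=0}^4e^{2\ii\theta_m}g(\theta_m).
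\]
On trigonometric polynomials of degree at most two, this extracts the coefficient of $e^{-2\ii\theta}$. With the complex-bilinear covariance $\Cov_\theta(y,s)=\mathbb E_\theta(ys)-\mathbb E_\theta y\,\mathbb E_\theta s$, we obtain
\[
\langle\mathbb E_\theta s\rangle=0,\qquad
\langle\Cov_\theta(s,s)\rangle=-\frac{w_i^2}{16N^2}.
\]

For each $\theta_m$, use two heads with this bias and with values $(\operatorname{Re}s_j,\operatorname{Im}s_j)$. Using a query bias, give them the content logits $\varepsilon\operatorname{Re}s_j$ and $\varepsilon\operatorname{Im}s_j$. Read as complex numbers, their outputs are
\[
o_\theta=\mathbb E_\theta s+\varepsilon\Cov_\theta(\operatorname{Re}s,s)+O(\varepsilon^2),\qquad
o'_\theta=\mathbb E_\theta s+\varepsilon\Cov_\theta(\operatorname{Im}s,s)+O(\varepsilon^2),
\]
uniformly on the cube. Therefore
\[
-\frac{16N^2}{\varepsilon}\operatorname{Re}\big(\omega^{-2\phi_1}\langle o_\theta+\ii o'_\theta\rangle\big)=F_{Pi+\phi}+O(\varepsilon).
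\]
The left side is a real-linear function of the ten head outputs, with coefficients independent of $i$. The output projection can therefore compute it. Finally, $F_0=x_0^2$ when all other entries vanish, so $F$ is not affine.
\end{proof}

\paragraph{Remark on two layers.} Three heads with $\theta=0,2\pi/3,4\pi/3$ and no content logits compute $w_i$ exactly, by extracting the coefficient of $e^{-\ii\theta}$. Suppose that a residual connection stores $w_i$ next to $\tilde X_i$. A one-head second layer can then use the values $\tilde X_j$ and the logits
\[
\operatorname{Re}(w_i\overline{w_j})=\Big|\sum_v\omega^{v_1}x_v\Big|^2\cos\frac{2\pi(j_1-i_1)}{n}.
\]
These logits are shift-invariant and depend on the positions only through $j-i$. The composition is shift-equivariant and not affine, and it uses four heads for every $P$.

\end{document}
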